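\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\real{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Sch{\mathbb{S}}
\def\L{\mathcal{L}}
\def\D{\mathcal{D}}
\def\W{\mathcal{W}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{Curvature Integrals with Intrinsic Means on Some Random Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We map a closed $m$-manifold into $\real^k$, for large $k$, by independent copies of a smooth, unit variance Gaussian process. We ask which curvature integrals of the image have a mean that depends on the process only through the metric it induces. Here a curvature integral is the integral of an $O(m)$-invariant polynomial in the curvature tensor. We show that for $m\le5$ the only ones are the linear combinations of Lipschitz-Killing curvatures. This fails for every $m\ge6$, with a family of counterexamples counted by the covariants of the binary quartic. For $m\ge18$ we find a second sequence of curvature integrals, starting in degree 15, which are unbiased up to an explicit factor, just as the Lipschitz-Killing curvatures are.
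\end{abstract}

\maketitle

\section{Introduction}

In \cite{KTA}, Krishnan, Taylor and Adler studied intrinsic functionals of a sequence of Gaussian random manifolds. They proved that these converge almost surely (a.s.), and singled out the Lipschitz-Killing curvatures (LKCs) as functionals whose means can be found before passing to the limit. In this paper we ask whether the LKCs are alone in this respect.

To be more specific, let $f$ be a smooth, centered, unit variance Gaussian process on a closed manifold $M$ of dimension $m$, let $f_1,f_2,\dots$ be independent copies of it, and put
\begin{equation}
h^k\ =\ k^{-1/2}(f_1,\dots,f_k)\ :\ M\to\real^k .
\end{equation}
The metric of $h^k(M)$ converges to the metric $g$ that $f$ induces on $M$. For finite $k$, however, $g$ does not even determine the law of the curvature of $h^k(M)$ at one point. That law also involves the fourth order spectral moments of $f$, which can be changed while $g$ stays fixed. These moments cancel from the mean LKCs, and we would like to know for which other curvature integrals they cancel. Throughout, a curvature integral is the integral of a polynomial in the curvature tensor, involving neither covariant derivatives nor an orientation.

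One would expect there to be no others. The LKCs are characterised by additivity, invariance and continuity on convex bodies \cite{Hadwiger}, by their second order Euler-Lagrange equations \cite{Lovelock}, and, as curvature measures, by compatibility with isometric immersions \cite{FW}. It turns out that the expected answer is right for $m\le5$ and wrong for every $m\ge6$. The number of independent examples grows at least like $m^4$, against $\lfloor m/2\rfloor+1$ LKCs. Moreover, for $m\ge18$ some of them share the stronger property that their mean on $h^k(M)$ is a universal multiple of their value on $(M,g)$.

Earlier work on such means has concentrated on the LKCs and the Euler form. Besides \cite{KTA}, it includes the Gaussian kinematic formula \cite{AT}, the stochastic Gauss-Bonnet-Chern formula of \cite{Nic}, and formulae for the LKCs of excursion sets in a metric other than the induced one \cite{PS}. Howard \cite{Howard} gave kinematic formulae for all invariant polynomials in the second fundamental form, with answers that are in general extrinsic. We know of no previous appearance of the new integrals.

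Section \ref{sec:prelim} sets up notation. In Section \ref{sec:main} we state the three main theorems and reduce our question to a system of linear differential equations. In Section \ref{sec:quartic} we turn a part of this system into a problem about symmetric $6\times6$ matrices, solve it, and obtain the new integrals. Section \ref{sec:low} shows that this part is all that matters when $m\le5$, and closes with the first new integral written out in full.

\section{Some preliminaries}
\label{sec:prelim}

We take $M$ to be $C^\infty$, compact, connected and without boundary. The representation theory and classical invariant theory that we use can be found in \cite{GW}.

\subsection{Gaussian processes and curvature}
Let $V=\real^m$ and $U=\Sym^2V$, so that $U^*$ consists of the symmetric bilinear forms on $V$. Let $\cT=\Sym^2U^*$, and write $B\cdot B'=\frac12(B\otimes B'+B'\otimes B)$ for $B,B'\in U^*$. The map
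\[
\rho(S)_{ijln}\ =\ S_{il,jn}-S_{in,jl}
\]
takes $\cT$ onto the space $\cR$ of algebraic curvature tensors. Its kernel consists of the totally symmetric tensors, and so is spanned by the powers $\xi^4$, $\xi\in V^*$. Let $\partial_\xi$ denote differentiation in the direction $\xi^4$. We identify polynomials on $\cR$ with those polynomials on $\cT$ that are killed by every $\partial_\xi$.

Call a Gaussian process $f$ on $M$ {\it admissible} if it is centered, has unit variance and a.s.\ $C^\infty$ paths, and $g=\E\{df\otimes df\}$ is positive definite. Every smooth metric arises in this way, by Nash's theorem and the fact that $\real^N$ immerses isometrically in the unit sphere of $\real^{2N}$. For $k>2m$ the map $h^k$ is a.s.\ an immersion, and by $h^k(M)$ we mean $M$ with the pullback metric.

Identify $T_xM$ with $V$ by a $g$-orthonormal frame. The covariant Hessian $\nabla^2f(x)$ is independent of $df(x)$, and its covariance $S_x\in\cT$ satisfies
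\begin{equation}
\rho(S_x)\ =\ R_x ,
\label{eq:gauss}
\end{equation}
where $R$ is the curvature tensor of $g$, signed so that the $R_{ijij}$ are sectional curvatures (cf.\ Section 12.2 of \cite{AT}). The totally symmetric part of $S_x$ holds the spectral moments mentioned above.

For a polynomial $P$ on $\cT$, define a polynomial $\W_\nu P$ by
\[
(\W_\nu P)(S)\ =\ \E\Big\{P\Big(\sum_{a=1}^\nu B_a\otimes B_a\Big)\Big\},\qquad B_1,\dots,B_\nu\ \text{i.i.d.}\ N(0,S).
\]
Write $\Sch_\lambda$ for the Schur functor of a partition $\lambda$. The polynomials of degree $p$ on $\cT$ form the space $\Sym^p\Sym^2U=\bigoplus_{|\kappa|=p}\Sch_{2\kappa}U$. By the classical formula for Wishart moments (cf.\ Chapter 7 of \cite{Muirhead}), $\W_\nu$ acts on $\Sch_{2\kappa}U$ as the scalar
\begin{equation}
\prod_{i}\prod_{l=1}^{\kappa_i}(\nu+2l-i-1).
\label{eq:wishart}
\end{equation}
In particular, $\W_\nu$ is injective on polynomials of degree at most $\nu$.

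\subsection{Curvature integrals and their types}
An {\it integrand} is an $O(m)$-invariant polynomial $P$ on $\cR$, and its {\it curvature integral} is
\[
F_P(M,g)\ =\ \int_M P(R)\,\Vol_g .
\]
Under $GL(V)$, the polynomials of degree $p$ on $\cR$ split into copies of $\Sch_\lambda V$, where $|\lambda|=4p$ and $\lambda$ has at most $m$ parts. Since an index occurs at most twice in a non-zero component of $R$, we have $\lambda_1\le2p$. The module $\Sch_\lambda V$ contains exactly one line of $O(m)$-invariants if all the parts of $\lambda$ are even, and none otherwise.

Thus each integrand is a sum $P=\sum P_\lambda$ of integrands of even {\it types} $\lambda$, and the integrands of type $\lambda$ in any $GL(V)$-submodule can be identified with the multiplicity space of $\Sch_\lambda V$ in it. We call $P$ {\it narrow} if all its types have $\lambda_1\le4$, that is, if they have the form
\[
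\lambda\ =\ (4^w,2^{2d}),\qquad w+2d\le m,\qquad p=w+d .
\]
For example, the LKC $\L_{m-2d}$ is a multiple of the integral of $\operatorname{Tr}(R^d)$, which has type $(2^{2d})$.

\begin{definition}
We say that $F_P$ has an {\it intrinsic mean} if, for some $k>2m$ with $k\ge m+2\deg P$, any two admissible processes that induce the same metric on $M$ give the same value of $\E\{F_P(h^k(M))\}$.
\end{definition}

We shall see that these expectations are finite, and that the property depends neither on $k$ nor on the choice of the $m$-manifold $M$.

\section{Curvature integrals of Gaussian manifolds}
\label{sec:main}

\subsection{The main results}

\begin{theorem}
\label{thm:threshold}
If $m\le5$, a curvature integral has an intrinsic mean if, and only if, it is a linear combination of LKCs. If $m\ge6$, there is a curvature integral of degree four which has an intrinsic mean and is not such a combination.
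\end{theorem}

Let $N(d,w)$ be the number of linearly independent covariants of the binary quartic of degree $d$ and order $4d-2w$. This is the multiplicity of $\Sym^{4d-2w}\C^2$ in $\Sym^d\Sym^4\C^2$, and is taken to be zero if $d$, $w$ or the order is negative. The classical list of covariants \cite{Olver} gives
\begin{equation}
\sum_{d,w}N(d,w)\,u^dq^w\ =\ \frac{1+u^3q^3}{(1-u)(1-u^2q^2)(1-u^2q^4)(1-u^3q^6)} .
\label{eq:cov}
\end{equation}

\begin{theorem}
\label{thm:count}
The integrands whose integrals have an intrinsic mean form a finite dimensional space, which is the direct sum of its parts of fixed type. For $w+2d\le m$, the part of type $(4^w,2^{2d})$ has dimension
\[
N(d,w)+N(d-3,w-12).
\]
Consequently, the dimension of the narrow part is the coefficient of $t^m$ in
\begin{equation}
\frac{(1+t^9)(1+t^{18})}{(1-t)(1-t^2)(1-t^6)(1-t^8)(1-t^{12})},
\label{eq:series}
\end{equation}
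which is asymptotic to $m^4/6912$. If a narrow integrand has a non-zero component with $w>0$, its integral is not a linear combination of LKCs.
\end{theorem}

An intrinsic mean need not be a multiple of the functional one started with (cf.\ Example \ref{ex:six}). Our third result is about the cases in which it is. Set
\[
\nu=k-m,\qquad \beta_{k,j}\ =\ \Big(\frac2k\Big)^{j/2}\frac{\Gamma((k+1)/2)}{\Gamma((k+1-j)/2)} .
\]

\begin{theorem}
\label{thm:tower}
For every admissible $f$ and every $k>2m$,
\begin{equation}
\E\{\L_j(h^k(M))\}\ =\ \beta_{k,j}\,\L_j(M,g).
\label{eq:LKC}
\end{equation}
For each $j$ with $0\le j\le m-18$ and $m-j$ even, there is also a curvature integral $\D_j$, of degree $6+(m-j)/2$ and not a linear combination of LKCs, such that, for the same $f$ and $k$,
\begin{equation}
\E\{\D_j(h^k(M))\}\ =\ \frac{\beta_{k,j}\,k^6}{\prod_{i=1}^4(k-j-2i)}\cdot
\frac{(\nu-1)(\nu-3)(\nu-4)}{(\nu+4)(\nu+6)(\nu+7)(\nu+8)(\nu+9)}\ \D_j(M,g).
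\label{eq:D}
\end{equation}
Conversely, suppose that $P$ is narrow and that there are constants $\gamma_k$ with $\E\{F_P(h^k(M))\}=\gamma_kF_P(M,g)$ for all admissible $f$ and all large $k$. Then $F_P$ is a linear combination of the $\L_j$ and the $\D_j$.
\end{theorem}

A few comments are in order. Formula \eqref{eq:LKC} is a Gaussian version of Kubota's formula, and we include it for comparison. It appears in Theorem 5.2 of the arXiv version of \cite{KTA} without the factor $\beta_{k,j}$. The factor tends to one as $k\to\infty$, but it cannot be dropped: the mean length of a curve is multiplied by $k^{-1/2}\E\{\chi_k\}<1$. The discrepancy arises from applying the Gaussian kinematic formula to linear processes on $\real^k$, whose variance is not constant.

The exclusion of orientations matters. In dimension four, the cubic invariant $\tr(*R)^3$ found by Lovelock (see Section II.B of \cite{CNCL}) satisfies \eqref{eq:affine} below, and hence the equations of Lemma \ref{lem:crit}, but it changes sign with the orientation.

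Finally, our classification is complete only for $m\le5$. For larger $m$ we do not know whether an integrand with an intrinsic mean must be narrow. For this reason we also do not know whether 18 is the first dimension in which something other than the LKCs is unbiased up to a factor.

\subsection{A formula for the mean}
With $\chi_n$ the length of a standard Gaussian vector in $\real^n$, and $|\lambda|=4p$, put
\begin{equation}
c_k(\lambda)\ =\ k^{p-m/2}\prod_{i=1}^m\E\big\{\chi_{\nu+i}^{\,1-\lambda_i}\big\}.
\label{eq:c}
\end{equation}

\begin{lemma}
\label{lem:mean}
If $k>2m$, and $\nu>\lambda_1-2$ for all types $\lambda$ of $P$, then $F_P(h^k(M))$ is integrable and
\[
\E\{F_P(h^k(M))\}\ =\ \sum_\lambda c_k(\lambda)\int_M(\W_\nu P_\lambda)(S_x)\,\Vol_g .
\]
\end{lemma}

\begin{proof}
We may take $P=P_\lambda$. Fix $x$, and let $J$ be the Jacobian of $(f_1,\dots,f_k)$ there, a standard Gaussian $k\times m$ matrix. The pullback metric is $k^{-1}J^tJ$. The second fundamental form is the component of $\nabla^2h^k$ normal to the range of $J$. By the Gauss equation, the curvature tensor is therefore $k^{-1}\rho(\sum_{a\le\nu}B_a\otimes B_a)$, with the $B_a$ i.i.d.\ $N(0,S_x)$ and independent of $J$.

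Let $T$ be the lower triangular matrix, with positive diagonal, for which $JT$ has orthonormal columns. Then $T_{ii}^{-1}$ is the distance from the $i$-th column of $J$ to the span of the later ones. These variables are independent, with the laws of the $\chi_{\nu+i}$. Writing $T\cdot P$ for the action of $GL(V)$, the density of $F_P(h^k(M))$ with respect to $\Vol_g$ is
\[
k^{p-m/2}(\det T)^{-1}\,(T\cdot P)\Big(\sum_aB_a\otimes B_a\Big).
\]
The norm of $T$ on $\Sch_\lambda V$ is the product of its decreasing singular values raised to the powers $\lambda_i$, which is at most $(\det T)^{\lambda_1}\|J\|^{m\lambda_1-4p}$. Since $\nu+1>\lambda_1-1$, H\"older's inequality gives integrability, uniformly in $x$.

The polynomial $\E\{(\det T)^{-1}T\cdot P\}$ is $O(m)$-invariant and lies in the irreducible module generated by $P$, so it is a multiple of $P$. To find the multiple, look at the component of highest weight, which $T$ multiplies by $\prod T_{ii}^{\lambda_i}$. This component of $P$ is not zero, since by Gram-Schmidt the lower triangular translates of $P$ span the module. The multiple is thus $\prod\E\{T_{ii}^{\lambda_i-1}\}$, as required.
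\end{proof}

\subsection{A criterion for an intrinsic mean}
For $\xi\in V^*$, let $L_\xi$ be the second order operator on $\cT$, with coefficients linear in $S$, given at $S=\sum_aB_a\otimes B_a$ by
\[
(L_\xi P)(S)\ =\ \sum_aP''(S)[B_a\cdot\xi^2,B_a\cdot\xi^2].
\]
Adding $t\xi^4$ to the covariance of the $B_a$ amounts to adding an independent $N(0,t)$ multiple of $\xi^2$ to each of them. Expanding to first order in $t$, we find that
\begin{equation}
\partial_\xi\W_\nu\ =\ \W_\nu\,(2L_\xi+\nu\partial_\xi).
\label{eq:heat}
\end{equation}
Let $\cH$ be the space of all polynomials on $\cT$, invariant or not, that are killed by every $\partial_\xi$ and every $L_\xi$. It is a $GL(V)$-module.

\begin{lemma}
\label{lem:crit}
$F_P$ has an intrinsic mean if, and only if, $P\in\cH$.
\end{lemma}

\begin{proof}
Let $\widetilde P=\sum c_k(\lambda)P_\lambda$ and $G=\W_\nu\widetilde P$. Since $c_k(\lambda)>0$, we have $P\in\cH$ exactly when $\widetilde P\in\cH$. By \eqref{eq:heat} and the injectivity of $\W_\nu$, this holds exactly when $\partial_\xi G=0$ for all $\xi$. In that case $G(S_x)$ is a function of $R_x$, by \eqref{eq:gauss}, and Lemma \ref{lem:mean} shows that the mean is intrinsic.

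For the converse, note that adding an independent smooth Gaussian process to $f$, and then renormalising the variance, preserves admissibility. Let $C$ be the covariance of $f$, take $\psi,\varphi\in C^\infty(M)$ and $\varepsilon>0$, and consider
\[
\frac{C(x,y)+\psi(x)\psi(y)\Big[\varepsilon\sum_{i=0}^4\varphi(x)^i\varphi(y)^i+t\,(\varphi(x)-\varphi(y))^4\Big]}{\sigma(x)\sigma(y)},
\]
where $\sigma(x)^2$ is the numerator at $y=x$. For small $|t|$ the bracket is a non-negative definite kernel, so this is an admissible covariance. Its metric does not depend on $t$, while $dS_x/dt=24\psi^2\sigma^{-2}d\varphi^4$. Differentiating the mean at $t=0$, and then letting $\varepsilon\to0$, gives
\[
\int_M\psi^2\,(\partial_{d\varphi}G)(S_x)\,\Vol_g\ =\ 0 .
\]
Hence $(\partial_\xi G)(S_x)=0$ for all $x$, $\xi$ and admissible $f$. Now add to $f$ an independent process that vanishes at $x$ together with its gradient, and renormalise. This adds an arbitrary covariance tensor to $S_x$. The polynomial $\partial_\xi G$ therefore vanishes on an open set, and so identically.
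\end{proof}

Write $K(\xi,\eta)$ for the derivative on $\cR$ in the direction $(\xi\wedge\eta)\otimes(\xi\wedge\eta)=2\rho(\xi^2\cdot\eta^2)$. The commutator $[\partial_\eta,L_\xi]$ is the second derivative in the direction $\xi^2\cdot\eta^2$. Thus
\begin{equation}
K(\xi,\eta)^2P\ =\ 0\qquad\text{for all }P\in\cH .
\label{eq:K}
\end{equation}
These directions contain a basis of $\cR$, and each $P\in\cH$ is affine in each of the corresponding coordinates. So $\cH$ is finite dimensional.

We shall also need to tell integrals apart, and not just integrands.

\begin{lemma}
\label{lem:null}
If $F_P(M,g)=0$ for all metrics $g$ on $M$, then
\begin{equation}
P''[B\cdot\xi^2,B\cdot\xi^2]\ \equiv\ 0\qquad\text{for all }B\in U^*,\ \xi\in V^*.
\label{eq:affine}
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be a field of symmetric forms. As $n\to\infty$, the metrics $g+tn^{-2}\psi\cos(n\varphi)B$ converge to $g$ in $C^1$, and their curvature is $R+t\psi\cos(n\varphi)\rho(B\cdot d\varphi^2)+O(1/n)$. If $d\varphi\ne0$ on the support of $\psi$, the limit of $F_P$ along them is a polynomial in $t$ with quadratic coefficient $\frac14\int\psi^2P''(R)[B\cdot d\varphi^2,B\cdot d\varphi^2]\Vol_g$. This must vanish. The lemma follows, as $\psi$ is arbitrary and every element of $\cR$ is the curvature at a given point of some metric.
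\end{proof}

\section{Symmetric matrices and the binary quartic}
\label{sec:quartic}

In this section we use complex coefficients. All our equations are real, so this changes no dimensions.

\subsection{Exchanging rows and columns}
By Schur-Weyl duality, polynomial functors of $V$ of degree $n$, and the natural maps between them, correspond to representations of the symmetric group on $n$ letters and their homomorphisms. Tensoring with the sign character is an exact operation that takes $\Sch_\lambda$ to $\Sch_{\lambda'}$, where $\lambda'$ is the conjugate partition (see, for example, \cite{SS}).

In $\Sym^p\Sym^2U$ the $4p$ copies of $V$ come in pairs. The sign character makes each pair skew, and is trivial on permutations of whole pairs. Its effect is therefore to replace $U=\Sym^2V$ by $\Lambda^2V$. By Wick's formula, $\W_\nu$ only regroups the $2p$ factors from $U$. With $\xi$ regarded as a variable, the operators $\partial_\xi$ and $L_\xi$, and the one in \eqref{eq:affine}, regroup these factors and multiply two of them by the product $U\otimes U\to\Sym^4V$. For instance, $\partial_\xi(uu')=u(\xi)u'(\xi)$. Each operator is thus carried to the one given by the same formula, with the wedge product $\Lambda^2V\otimes\Lambda^2V\to\Lambda^4V$ as the product.

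If $\lambda=(4^w,2^{2d})$, then $\lambda'=(w+2d,w+2d,w,w)$ has at most four rows, and its multiplicity space can be computed with $V=\C^4$, whatever the value of $m\ge w+2d$. But $\Lambda^2\C^4=\C^6$, the wedge product is a non-degenerate inner product on it, and $SL_4$ acts through $SO_6$. We arrive at polynomials of degree $p=w+d$ in a symmetric $6\times6$ matrix $S$. Let $D$ be the symmetric matrix of derivatives with $De^{\tr AS}=Ae^{\tr AS}$. With all derivatives acting on $\Pi$, the equations of $\cH$ become
\begin{equation}
(\tr D)\,\Pi=0,\qquad \tr(SD^2)\,\Pi=0 ,
\label{eq:dual}
\end{equation}
and \eqref{eq:affine} becomes the condition that all entries of $D^2$ kill $\Pi$. The operator $\W_\nu$ becomes the Wishart average in dimension six. From $\W_\nu e^{\tr AS}=\det(1-2AS)^{-\nu/2}$ we see that, in degree $p$,
\begin{equation}
\W_\nu\ =\ \nu^p+\nu^{p-1}\Omega+\cdots,\qquad \Omega=\sum S_{ij}S_{ln}D_{jl}D_{ni}.
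\label{eq:omega}
\end{equation}

As an $SO_6$-module, $\Sch_{\lambda'}\C^4$ is the self-dual space of polynomials of degree $2d$ on the cone $\{x\in\C^6:x^tx=0\}$. Let $\cB$ be the ring of $SO_6$-invariant polynomials in a symmetric matrix and a point $x$ of this cone, and let $\cB_{d,w}$ be its part of degree $w+d$ in the matrix and $2d$ in $x$. We have shown that
\begin{center}
{\it the integrands of type $(4^w,2^{2d})$ in $\cH$ correspond to the solutions $\Pi(S,x)\in\cB_{d,w}$ of \eqref{eq:dual},}
\end{center}
and that the correspondence respects both $\W_\nu$ and condition \eqref{eq:affine}.

\subsection{Solving the equations}
For a symmetric matrix $A$, put
\[
\tau_i=\tr A^i,\qquad t_i=x^tA^ix,\qquad \delta=\det(x,Ax,\dots,A^5x).
\]
By the first fundamental theorem for $SO_6$, the ring $\cB$ is generated by the $\tau_i$, the $t_i$, and the determinants of six vectors $A^ix$. (Contracting two indices of the volume form with a power of $A$ gives zero.) The Cayley-Hamilton theorem then gives
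\begin{equation}
\cB\ =\ \C[\tau_1,\dots,\tau_6,t_1,\dots,t_5]\ \oplus\ \delta\,\C[\tau_1,\dots,\tau_6,t_1,\dots,t_5].
\label{eq:B}
\end{equation}
The summands are, respectively, even and odd under reflections. Taking $A$ diagonal shows that $\delta\neq0$ and that the other eleven generators are algebraically independent. Note that $t_i\in\cB_{1,i-1}$ and $\delta\in\cB_{3,12}$.

\begin{lemma}
\label{lem:solve}
The solutions of \eqref{eq:dual} in $\cB_{d,w}$ have the following properties.
\begin{enumerate}
\item[(a)] They form a space of dimension $N(d,w)+N(d-3,w-12)$.
\item[(b)] If $w>0$, no non-zero solution is killed by all entries of $D^2$.
\item[(c)] The polynomials $t_1^d$ and $\delta t_1^{e}$, $e=d-3\ge0$, are solutions, for $w=0$ and $w=12$ respectively. They are eigenvectors of $\W_\nu$, with eigenvalues \eqref{eq:wishart} for $\kappa=(d)$ and $\kappa=(5+e,4,3,2,1)$.
\item[(d)] Up to scalars, no other solution is an eigenvector of $\Omega$.
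\end{enumerate}
\end{lemma}

\begin{proof}
Pair polynomials $\Psi(A)$ and $\Pi(S)$ by $\Psi(D)\Pi(0)$. Together with the invariant pairing in $x$, this identifies each $\Pi\in\cB_{d,w}$ with a linear functional on $\cB_{d,w}$. Let $\Theta_i$ be differentiation along the vector field $A\mapsto A^{i+1}$. The transpose of $\tr D$ is multiplication by $\tau_1$, that of $\tr(SD^2)$ is $\Theta_1$, and $\Omega$ is its own transpose. So the solutions are the functionals that vanish on $\tau_1\cB+\Theta_1\cB$.

(a) Let $\cI$ be the ideal generated by all the $\tau_i$, $i\ge1$. Since
\[
\Theta_1(\tau_i\Psi)\ =\ i\tau_{i+1}\Psi+\tau_i\Theta_1\Psi,
\]
$\cI$ is stable under $\Theta_1$ and, by induction on $i$, is contained in $\tau_1\cB+\Theta_1\cB$. We therefore need the cokernel of $\Theta_1$ on
\[
\cB/\cI\ =\ \C[t_1,\dots,t_5]\oplus\delta\,\C[t_1,\dots,t_5].
\]
We have $\Theta_it_l=lt_{l+i}$, and $t_l\in\cI$ for $l\ge6$. Also $\Theta_i\delta\in\cI$, because by \eqref{eq:B} it is $\delta$ times a polynomial of degree $i$ in $A$ alone. On the span of $t_1,\dots,t_5$, the operator $\Theta_1$ is a single Jordan block, and so is the lowering operator of the $\mathfrak{sl}_2$-module $\Sym^4\C^2$. Its cokernel on $\Sym^d\Sym^4\C^2$ has one dimension for each irreducible summand, located at the highest weight of that summand. Monomials in the $t_l$ that lie in $\cB_{d,w}$ have $\mathfrak{sl}_2$-weight $4d-2w$. Hence the first summand of $\cB/\cI$ contributes $N(d,w)$, and the second contributes $N(d-3,w-12)$.

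(b) Such a solution vanishes on $\cI$, and on all invariants in the ideal generated by the entries of $A^2$. These include all multiples of $t_2,\dots,t_5$ and $\delta$. Only $t_1^d$ is left, and it has $w=0$.

(c) Both $t_1$ and $\delta$ are unchanged when a multiple of the identity is added to $S$, so the first equation holds. Applying $\tr(SD^2)$ preserves the parity under reflections and the degree in $x$, and lowers the degree in $S$. By \eqref{eq:B}, each of $t_1^d$ and $\delta t_1^e$ has the least possible degree in $S$ for its parity and degree in $x$. So the second equation holds too.

Moreover, each of them spans the invariants with its parity and degrees. The projections onto the summands $\Sch_{2\kappa}\C^6$ commute with $O_6$, so in each case all the polynomials $\Pi(\cdot,x)$ lie in a single summand. On diagonal matrices, with entries $s_i$, elements of $\Sch_{2\kappa}\C^6$ contain no monomial lexicographically larger than $s^\kappa$. The coefficient of $s^\kappa$ is an extreme weight functional, whose orthogonal translates span the dual module by Gram-Schmidt. It therefore cannot vanish on the $O_6$-stable span of the $\Pi(\cdot,x)$. So $s^\kappa$ is the leading monomial of $\Pi$ on diagonal matrices. There $t_1=\sum s_ix_i^2$ and $\delta=x_1\cdots x_6\prod_{i<l}(s_l-s_i)$, which gives the stated values of $\kappa$.

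(d) A solution that is an eigenvector of $\Omega$ vanishes on $\Omega\cI$ as well as on $\cI$. We have
\[
\Omega(\tau_i\Psi)\ =\ \tau_i\,\Omega\Psi+\Psi\,\Omega\tau_i+2i\,\Theta_i\Psi ,
\]
and $\Omega\tau_i\in\cI$, so it vanishes on $\Theta_i\cB$ for every $i\ge1$. Consider a monomial $t_l\Psi$ of $\cB/\cI$ with $l\ge2$. Modulo $\cI$, the element $\Theta_{l-1}(t_1\Psi)$ is a positive multiple of $t_l\Psi$, plus monomials that have one more factor $t_1$ and still contain some $t_n$ with $n\ge2$. By descending induction on the number of factors $t_1$, the solution vanishes on all such monomials. It is thus determined by its value on $t_1^d$ or on $\delta t_1^{d-3}$, and (c) has already supplied one eigenvector in each of these cases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}
The first assertion follows from Lemma \ref{lem:crit}, since $\cH$ is a finite dimensional $GL(V)$-module. The dimensions are those of Lemma \ref{lem:solve}(a). Summing them over $w+2d\le m$, by setting $u=t^2$ and $q=t$ in \eqref{eq:cov}, gives \eqref{eq:series}. The pole of order five at $t=1$ gives the asymptotics.

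Finally, suppose that $P$ is narrow and $F_P$ is a linear combination of LKCs. Subtracting their integrands changes only the components with $w=0$, so we may assume that $F_P\equiv0$. By Lemma \ref{lem:null}, $P$ satisfies \eqref{eq:affine}. This condition is $GL(V)$-invariant, so it holds for each $P_\lambda$, and it implies that $P_\lambda\in\cH$. Lemma \ref{lem:solve}(b) now shows that $P_\lambda=0$ whenever $w>0$. \qed

\subsection{Proof of Theorem \ref{thm:tower}}
The integrand of $\L_{m-2d}$ corresponds to $t_1^d$. For $j=m-18-2e$, let $\D_j$ be the integral of the integrand that corresponds to $\delta t_1^e$. It has type $(4^{12},2^{6+2e})$ and degree $15+e$, and by the uniqueness in Lemma \ref{lem:solve}(d) it can be scaled to be real. By Theorem \ref{thm:count} it is not a combination of LKCs.

In both cases, Lemmas \ref{lem:mean} and \ref{lem:solve}(c) show that the mean is the value on $(M,g)$ times the product of \eqref{eq:wishart} and \eqref{eq:c}. From $\E\{\chi_n^r\}=2^{r/2}\Gamma((n+r)/2)/\Gamma(n/2)$ we have
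\begin{equation}
\prod_{i=1}^{2n}\E\{\chi_{\nu+i}^{-1}\}=\prod_{l=0}^{n-1}\frac1{\nu+2l},\qquad
k^{-j/2}\prod_{n=k-j+1}^{k}\E\{\chi_n\}=\beta_{k,j},\qquad
\E\{\chi_n^{-3}\}=\frac{\E\{\chi_n^{-1}\}}{n-3}.
\label{eq:chi}
\end{equation}
For $\L_j$ the first product cancels \eqref{eq:wishart}, leaving \eqref{eq:LKC}. For $\D_j$,
\[
c_k(\lambda)\ =\ \frac{\beta_{k,j}\,k^6}{\prod_{l=0}^{8+e}(\nu+2l)\ \prod_{i=-2}^{9}(\nu+i)} .
\]
The first row of $\kappa$ cancels the factors with $l\le4+e$, and the four that remain are $k-j-8,\dots,k-j-2$. The other rows of $\kappa$ contribute
\[
(\nu-1)(\nu+1)(\nu+3)(\nu+5)\cdot(\nu-2)\nu(\nu+2)\cdot(\nu-3)(\nu-1)\cdot(\nu-4),
\]
and \eqref{eq:D} follows.

For the converse, $F_P$ has an intrinsic mean, so $P\in\cH$. By \eqref{eq:heat}, $\sum c_k(\lambda)\W_\nu P_\lambda-\gamma_kP$ is then a narrow integrand, and its integral vanishes for every metric. By Theorem \ref{thm:count} its components with $w>0$ are zero. So each non-zero $P_\lambda$ with $w>0$ is an eigenvector of $\W_\nu$ for all large $\nu$, and hence, by \eqref{eq:omega}, of $\Omega$. Lemma \ref{lem:solve}(d) completes the proof. \qed

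\section{Dimensions five and six}
\label{sec:low}

\subsection{Proof of Theorem \ref{thm:threshold}}
Since $N(2,2)=1$, the assertion for $m\ge6$ is contained in Theorem \ref{thm:count}. If $w+2d\le5$, then \eqref{eq:cov} shows that the dimension given there is one for $w=0$ and zero otherwise. So it suffices to prove that all integrands in $\cH$ are narrow when $m\le5$. Their types are even, and the multiplicity of $\Sch_\lambda V$ in $\cH$ is the same for all $m$ that are at least the number of parts of $\lambda$. The following lemma therefore finishes the proof.

\begin{lemma}
If $m=5$, every $\Sch_\lambda V$ that occurs in $\cH$ has $\lambda_1\le5$.
\end{lemma}

\begin{proof}
{\it Step 1: Leading terms.} Number the coordinates of $V$ from 0 to 4. Let $\xi$ be the first one, and let $V'\subset V^*$ be the span of the others. Split $R=(Y,Z,R')$ into the components in which the index 0 occurs twice, once and not at all. For $u,v\in V'$ write
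\[
K(t\xi+u,v)\ =\ t^2y(v)+t\,z(u,v)+K(u,v).
\]
The $y(v)$ span the derivatives in $Y$. They are quadratic in $v$, with polarisation $y(v,v')$. The $z(u,v)$, which are the derivatives along $(\xi\wedge v)\otimes(u\wedge v)+(u\wedge v)\otimes(\xi\wedge v)$, span the derivatives in $Z$. They are linear in $u$, and $z(v,v)=0$.

Let $P\in\cH$ be a highest weight vector of weight $\lambda$. Each of its terms has degrees $(a,b)$ in $(Y,Z)$ with $2a+b=\lambda_1$. Let $\bar P$ be the part with the largest $a$. The coefficients of $t^4$ and $t^3$ in \eqref{eq:K} show that, on $\bar P$,
\begin{equation}
y(v)^2=0,\qquad y(v)z(u,v)=0 .
\label{eq:A}
\end{equation}
Next, $P$ is invariant under the shears $\xi\mapsto\xi+\varepsilon u$ that fix $V'$. Their generator is the sum of a term $X_u$ of the form $Y\partial_Z$, with $[y(v),X_u]=z(u,v)$, and a term of the form $Z\partial_{R'}$. Comparing degrees in $Y$ gives $X_u\bar P=0$. Applying $y(v_0)\cdots y(v_a)$, we find that, on $\bar P$,
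\begin{equation}
\sum_{i=0}^az(u,v_i)\prod_{l\ne i}y(v_l)\ =\ 0 .
\label{eq:X}
\end{equation}

Finally, $\rho(B\cdot\xi^2)$ has only $Y$ components. Let $S'$ be the part of $S$ without the index 0, so that $R'=\rho(S')$, and let $y_{ij}$ be the matrix of $y$. Then $L_\xi P=0$ says that $\sum S'_{ij,ln}y_{ij}y_{ln}$ kills $\bar P(\cdot,\cdot,\rho(S'))$. Let $S'$ tend to $I\otimes I$ through points at which the latter polynomial is not zero, normalise, and pass to a convergent subsequence. We obtain a non-zero polynomial $\Phi(Y,Z)$, of degrees $(a,b)$, on which \eqref{eq:A} and \eqref{eq:X} hold, and also
\begin{equation}
(\tr y)^2\ =\ 0 .
\label{eq:T}
\end{equation}
From now on all operators are applied to $\Phi$. We must show that $2a+b\le5$.

\smallskip
{\it Step 2: Reduction to $(a,b)=(2,2)$.} By \eqref{eq:A} and its polarisation, $y(v_1)y(v_2)$ is unchanged when a multiple of one vector is added to the other. In an orthonormal basis, with $y_i=y(v_i)$, equation \eqref{eq:T} reads $\sum_{i<j}y_iy_j=0$. Multiplying by $y_l$ shows that any three of the four triple products sum to zero, so all four vanish. Hence $a\le2$.

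Derivatives of $\Phi$ in $Z$ satisfy the same equations, so it is enough to exclude $(a,b)=(0,1)$, $(1,3)$ and $(2,2)$. The first is excluded by \eqref{eq:X}. In the second case, \eqref{eq:X} makes
\[
y(v_1)z(u_2,v_2)z(u_3,v_3)z(u_4,v_4)
\]
antisymmetric in $v_1,\dots,v_4$. It vanishes when $u_2=v_2$, and hence when $u_2$ is any of the $v_i$. So it vanishes whenever the $v_i$ form a basis, and therefore always.

\smallskip
{\it Step 3: The form of $\Phi$ when $(a,b)=(2,2)$.} Given a basis $v_1,\dots,v_4$ of $V'$, let
\[
c^{\alpha\beta}_{ij}\ =\ z(v_\alpha,v_i)\,z(v_\beta,v_j)\prod_{l\ne i,j}y(v_l)\quad(i\ne j),\qquad c^{\alpha\beta}_{ii}=0 .
\]
Row $\alpha$ and column $\beta$ of the matrix $c^{\alpha\beta}$ vanish, and by \eqref{eq:X} so do all its row and column sums. For $\alpha=\beta$ the matrix is also symmetric, which forces it to be zero. For $(\alpha,\beta)=(1,2)$ we get
\[
c_{31}=c_{24}=-c_{34},\qquad c_{41}=c_{23}=-c_{43},\qquad c_{21}=c_{34}+c_{43}.
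\]
Thus $\Phi$ is determined linearly by the polynomial
\[
s(v_1,v_2,v_3,v_4)\ =\ c^{12}_{34}\ =\ y(v_1)y(v_2)z(v_1,v_3)z(v_2,v_4),
\]
which has degrees $(3,3,2,2)$.

Since $c^{11}_{34}=0$ in every basis, $y(v_1)y(v_2)z(u,v_3)z(u',v_4)$ is alternating for $u,u'$ in the plane of $v_1,v_2$. So $s$ is $SL_2$-invariant in $(v_1,v_2)$ and antisymmetric in $(v_3,v_4)$. Moreover, $z(v_1,v_3+tv_1)=z(v_1,v_3)-tz(v_3,v_1)$. By \eqref{eq:A} and the symmetries just found, $s$ therefore depends on $v_3$ and $v_4$ only modulo $v_1$ and $v_2$.

Now decompose the polynomials in $(v_1,\dots,v_4)$ as $\bigoplus_\mu\Sch_\mu(V')^*\otimes\Sch_\mu\C^4$. The last property of $s$ selects, in $\Sch_\mu\C^4$, the $GL_2\times GL_2$-module with highest weights $(\mu_1,\mu_2)$ and $(\mu_3,\mu_4)$. The other properties force these to be $(3,3)$ and $(3,1)$, and select one line in it. Hence the possible $s$ form a space of dimension $\dim\Sch_{(3,3,3,1)}\C^4=10$. Let $v^1,\dots,v^4$ be the dual basis. As $q$ ranges over the symmetric bilinear forms on $(V')^*$, the polynomials
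\begin{equation}
s\ =\ \det(v)^3\,q(v^3,v^4)
\label{eq:s}
\end{equation}
have all these properties and form a space of dimension 10. So our $s$ is one of them.

\smallskip
{\it Step 4: Conclusion.} Put $\tilde v_2=v_2+\alpha v_3+\beta v_4$, and let $\zeta=z(v_1,v_3)z(v_2,v_4)$. Substituting $v_2=\tilde v_2-\alpha v_3-\beta v_4$ in $\zeta$, and using the relation $c_{24}=-c_{34}$ for the basis $(v_1,v_3,\tilde v_2,v_4)$, we obtain
\begin{align*}
y(v_1)y(\tilde v_2)\,\zeta\ &=\ s(v_1,\tilde v_2,v_3,v_4)+\alpha\,s(v_1,v_3,\tilde v_2,v_4)\\
&=\ \det(v)^3\,q(v^3-2\alpha v^2,\,v^4-\beta v^2).
\end{align*}
With $q^{ij}=q(v^i,v^j)$, the coefficient of $\alpha\beta$ gives $y(v_1)y(v_3,v_4)\zeta=\det(v)^3q^{22}$. Exchanging $(v_1,v_3)$ with $(v_2,v_4)$ gives $y(v_2)y(v_3,v_4)\zeta=\det(v)^3q^{11}$.

Take $v_1,v_2$ orthonormal and orthogonal to $v_3,v_4$, let $r=\langle v^3,v^4\rangle$, and multiply \eqref{eq:T} by $\zeta$. By \eqref{eq:A}, the terms containing $y(v_3)$ or $y(v_4)$ drop out, as do $y(v_1)^2$, $y(v_2)^2$ and $y(v_3,v_4)^2=-\frac12y(v_3)y(v_4)$. What remains is
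\[
q^{34}+2r\,(q^{11}+q^{22})\ =\ 0 .
\]
The case $r=0$ shows that $q$ is diagonal in every orthonormal basis, and so is $c$ times the inner product. The general case then reads $5cr=0$. Thus $q=0$, and $\Phi=0$, which is a contradiction.
\end{proof}

\subsection{The first new integral}
We finish with the integral that comes from the Hessian of the quartic, for which $d=w=2$. Let $m=6$, work in an orthonormal frame, and sum over repeated indices. With $\epsilon$ the permutation symbol, set
\[
G^{efgh}\ =\ \tfrac1{32}\,\epsilon^{efijln}\epsilon^{ghpqrs}R_{ijpq}R_{lnrs}
\]
and
\begin{gather*}
I_1=\tfrac18G^{efgh}R_{abef}R_{abgh},\qquad I_2=\tfrac1{24}R_{abab}\,G^{efgh}R_{efgh},\\
I_3=\tfrac12G^{egfh}(R_{aeaf}R_{bgbh}-R_{aebf}R_{bgah}).
\end{gather*}

\begin{example}
\label{ex:six}
Let $X=\frac12(5I_2-3I_1-I_3)$ and $X'=5I_1-I_2$. For every admissible process on a closed six-manifold, and every $k>12$,
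\[
\E\{F_X(h^k(M))\}\ =\ \frac{k\,\big[(k-3)F_X(M,g)+F_{X'}(M,g)\big]}{(k-2)(k-8)} .
\]
\end{example}

\begin{proof}
Each $I_n$ is the trace of a quadratic form on $\Lambda^2V$ built from $R$ and two copies of $\epsilon$, without the metric. It therefore has type $(4^2,2^4)$. The integrands of this type correspond to the solutions of the first equation in \eqref{eq:dual} alone. These are dual to the part of $\cB/\tau_1\cB$ with $d=w=2$, which has the basis $t_1t_3,\ t_2^2,\ \tau_2t_1^2$.

Restrict to diagonal curvature tensors, with sectional curvatures $K_{ij}$, and view monomials in the $K_{ij}$ as multigraphs spanning the six indices. Let $\Gamma_0$ be the sum of all perfect matchings with one edge doubled. Let $\Gamma_1$ be the sum of all graphs made up of a path of three edges and a disjoint edge, and $\Gamma_2$ the sum of all those made up of two disjoint paths of two edges. The component $G^{efef}$ (no summation) is the sum of the three matchings of the other four indices, and so
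\[
I_1=\Gamma_0,\qquad I_2=\Gamma_0+\Gamma_1,\qquad I_3=2\Gamma_0+3\Gamma_1+4\Gamma_2 .
\]
The $I_n$ are thus a basis for the integrands of this type, and the restriction is injective on them.

By Theorem \ref{thm:count}, one line of these integrands lies in $\cH$. Equation \eqref{eq:K} excludes $\Gamma_0$ from it. With $\xi$ the $a$-th coordinate and the $B$'s diagonal, $L_\xi P=0$ then becomes $\sum_{i<j}K_{ij}\,\partial^2P/\partial K_{ai}\partial K_{aj}=0$. This operator removes the vertex $a$ from the middle of a path. Each resulting graph arises twice from $\Gamma_1$ and once from $\Gamma_2$, so the line is spanned by $\Gamma_1-2\Gamma_2=X$.

It follows that $\W_\nu X$ is again an integrand of this type, and can be computed with diagonal $B$'s. By Wick's formula, the coefficients of $(\Gamma_0,\Gamma_1,\Gamma_2)$ in $\W_\nu\Gamma_1$ and $\W_\nu\Gamma_2$ are, respectively, $\nu(\nu+2)$ times
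\[
\big(4(\nu+1),\ \nu^2+5\nu+10,\ 4(\nu+3)\big)\qquad\text{and}\qquad\big(4,\ 2(\nu+3),\ (\nu+1)(\nu+3)\big).
\]
Since $X'=4\Gamma_0-\Gamma_1$, this gives $\W_\nu X=\nu(\nu-1)(\nu+2)[(\nu+3)X+X']$. By \eqref{eq:chi},
\[
c_k(4^2,2^4)\ =\ \frac{k}{(\nu-2)(\nu-1)\nu(\nu+2)(\nu+4)},
\]
and Lemma \ref{lem:mean}, with $\nu=k-6$, gives the result.
\end{proof}

Counting graphs shows that, for unit spheres, $X$ equals $0$ on $S^6$, $12$ on $S^2\times S^4$, and $-18$ on $S^3\times S^3$.

\end{document}
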